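# Learning and Pursuing Switched Analytic Motion without Mode Labels via the Zeros of a Gaussian Process Variance

Claude

*Autonomous unpublished manuscript*

**Abstract.** A target switches among $M$ unknown analytic motion profiles, and the data do not say which profile produced which sample. We show that one Gaussian Process per output can learn from the pooled data if its variance is used in place of its mean. First, we choose a kernel for which the zeros of the variance give $M$ candidate outputs. For noise bounded by $\varepsilon$ and fixed input dimension, one candidate is accurate to $14M^{3/2}\varepsilon$ on all but $\mathrm{poly}(M,\log(1/\varepsilon))$ samples, for all inputs and all switching signals. With a wider tolerance, the cost per gross outlier approaches the optimum for deterministic methods. Next, we obtain a pursuit law for a velocity-controlled camera with small latency $h$, noise and initial error. Without training data or a dwell time, its error at the frames is $O(\varepsilon)$, except for a time $O(h\log A)$ per switch and a total learning time $h\,(M\log(1/\varepsilon))^{O(\log A)}$. Here $2\le A\le M$ bounds the number of profiles that nearly coincide at one pose. Finally, we show that for small noise the order $h\log A$ per switch is unavoidable in the worst case, even with known profiles.

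## 1. Introduction

A camera that follows a moving body with a delay has to predict its motion. Gaussian Process (GP) regression is a common way to learn such a prediction, but its mean is single-valued. When the target has several behaviors, one pose comes with several velocities, and the mean blends them.

Omainska et al. (2022) address this by training one GP per motion profile and selecting the model with the least normalized variance. They prove a worst-case error bound for unknown switching, and a bound that shrinks with the variance for known switching. The training data must already be sorted by profile, and the selection rule has no accuracy guarantee. In fact, for fixed hyperparameters their variance does not depend on the measured velocities. This leaves open whether a switching target can be learned and pursued at noise level when its mode is never revealed.

Sorting the data is a known obstacle. Switching linear regression is NP-hard, and its polynomial-time exact solution fixes the number of modes (Lauer, 2016). Algebraic methods avoid the sorting by fitting one polynomial that vanishes on all modes, both in system identification (Vidal et al., 2003) and in list decoding (Sudan, 1997; Ar et al., 1998). Their exact recovery guarantees concern noise-free inliers. With noise, exponentially many different functions can fit the data, and Arora and Khot (2003) obtain an efficient method by assuming a nondegenerate random mixture.

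Related online results have other goals. Herbster et al. (2020) give square-root regret for recurring kernel classifiers. Paes Leme et al. (2022) pay a constant per outlier for one linear function by maintaining a density on its parameters. Navsalkar et al. (2026) bound the expected regret of tracking a switching target.

This paper keeps the idea of selecting by variance, but lets the variance depend on the output as well. We predict lists of values, as Moran et al. (2023) do for classification, and never sort the data. The contributions are:

(i) a GP predictor whose number of misses, in fixed dimension, is polynomial in the number of analytic profiles and in $\log(1/\varepsilon)$, with no assumption on switching, excitation or separation (Theorem 1);

(ii) the sharp cost of an outlier, $(L+1)/(L+1-M)$ misses for lists of length $L$, approached as the ratio of tolerance to noise grows (Theorems 1 and 3);

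(iii) a pursuit law that, for small latency, noise and initial error, keeps the target in view and loses $O(\log A)$ latencies per switch beyond a one-time learning cost (Theorem 2);

(iv) a matching worst-case lower bound per switch for deterministic laws and small noise (Theorem 4).

Several ingredients are borrowed. The product over modes comes from the algebraic methods above. Marx et al. (2021) recover discontinuous functions by minimizing a Christoffel–Darboux polynomial, which is a GP variance, over the output. Event-triggered GP updates appear in Umlauft and Hirche (2020). Our main step is to track the information gain of *all multiples* of the product over modes and to show that it is a definite fraction of the total.

Section 2 states the two problems and Section 3 gives the algorithms. Sections 4 and 5 analyze learning and pursuit, Section 6 proves the lower bounds, and Section 7 concludes.

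### Notation

A pose $g\in SE(3)$ is identified with the twelve variable entries of its homogeneous matrix, and $\|\cdot\|$ is the Euclidean norm. Left multiplication by a pose preserves distances. The matrix in $se(3)$ of a body velocity $V\in\mathbb R^6$ is $\hat V$. The open complex unit polydisc is $\mathbb D^d$. For a nonnegative vector, $|\alpha|$ is the sum of its entries. We write $(a)_+=\max(a,0)$, and $\log$ has base 2.

## 2. Problem Formulation

### 2.1 Rigid Body Motion with Switched Profiles

The poses of the target and the camera obey

$$\dot g_{wo}=g_{wo}\hat V_{s(t)}(g_{wo}),\qquad \dot g_{wc}=g_{wc}\hat V_{wc}.\tag{1}$$

The control input $V_{wc}$ is unconstrained. The profiles $V_1,\dots,V_M$ and the piecewise constant signal $s$ are unknown. The number of switches up to time $t$ is $N(t)<\infty$. Our upper bounds hold for each individual run, so $s$ may react to the camera.

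**Assumption 1.** The target stays in a known compact set $\mathcal X=\Omega\times SO(3)$.

**Assumption 2.** Each component of each profile has norm at most a known $B_V$ in the reproducing kernel Hilbert space (RKHS) of a known kernel $\sigma_f^2\exp(-\|g-g'\|^2/2l_f^2)$ on $\mathbb R^{12}$.

By the Cauchy–Schwarz inequality, each component extends to an entire function with

$$|[V_\psi(z)]_i|\le B_V\sigma_f\exp(\|\operatorname{Im}z\|^2/l_f^2).\tag{2}$$

In particular, $\|\dot g_{wo}\|\le\bar v$ for a known $\bar v$.

### 2.2 Learning from Unlabelled Data

Consider an arbitrary stream of samples $(x_k,y_k)\in[-\frac12,\frac12]^d\times[-1,1]$. After seeing $x_k$, the learner names at most $L$ candidates for $y_k$. The sample is a *miss* if every candidate is farther than a tolerance $\Delta$ from $y_k$. Our first goal is to have few misses whenever most samples lie near one of $M$ unknown functions of the following kind.

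**Definition 1.** A function has *size* $B$ if it equals $p/q$, where $p$ and $q$ are holomorphic on $\mathbb D^d$, bounded there by $B$ and real at real points, and $q\ge1$ on $[-\frac12,\frac12]^d$.

After inputs and outputs are rescaled, (2) shows that the components of the profiles have a common size, with $q=1$. The same holds for squared exponential kernels in the six pose coordinates of Omainska et al. (2022). The stream may therefore be their pose and velocity data with the mode labels removed.

### 2.3 Pursuit from Visual Measurements

Frames are taken at times $t_k=k\tau$. The camera pose at frame $k+D$ may depend only on frames up to $k$, where $D\ge1$. The latency is $h=D\tau\le1$. Given a desired relative pose $g_d$, put

$$g_k=g_{wo}(t_k),\qquad e_k=g_{wc}(t_k)^{-1}g_k-g_d .$$

**Assumption 3.** There are $\rho\in(0,1]$ and a known $\varepsilon>0$ such that, whenever $\|e_k\|\le\rho$, the target is in view and frame $k$ yields $\tilde g_k\in SE(3)$ with $\|\tilde g_k-g_k\|\le\varepsilon$.

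By the inverse function theorem, this holds if the camera knows its own pose, the features are strictly inside the image at $g_d$, and the image Jacobian there has rank six. Then $\varepsilon$ is proportional to the bound on the pixel noise.

Our second goal is to keep $\|e_k\|\le\rho$ always, and to have $\|e_k\|=O(\varepsilon)$ on as many frames as possible.

## 3. Online Switching Control Law

### 3.1 Gaussian Process Model

For points $z=(x,v)$ with $v\in\mathbb R$, we use the kernel

$$\mathrm k_L(z,z')=\sum_{j=0}^L(vv')^j\prod_{i=1}^d\frac1{1-x_ix_i'}.\tag{3}$$

Its RKHS $\mathcal H_L$ consists of the series $f=\sum_{j\le L}\sum_\alpha f_{j\alpha}v^jx^\alpha$ with $\|f\|^2=\sum|f_{j\alpha}|^2<\infty$. We allow complex coefficients. This norm is the Hardy norm of $\mathbb D^{d+1}$, so multiplication by a holomorphic function bounded by one does not increase it.

Given points $z_1,\dots,z_m$ with noise variances $1/w_i$, let $\mathbf K$ be their Gram matrix, $W=\operatorname{diag}(w_i)$ and $[\mathbf k]_i=\mathrm k_L(z_i,z)$. The posterior variance has the two standard forms

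$$\sigma_m^2(z)=\mathrm k_L(z,z)-\mathbf k^\intercal(\mathbf K+W^{-1})^{-1}\mathbf k
=\sup_{0\ne f\in\mathcal H_L}\frac{|f(z)|^2}{\|f\|^2+\sum_{i\le m}w_i|f(z_i)|^2}.\tag{4}$$

Up to normalization, the information gain is

$$\gamma_L(w)=\log\det(I+W^{1/2}\mathbf KW^{1/2})=\sum_{i=1}^m\log\bigl(1+w_i\sigma_{i-1}^2(z_i)\bigr).\tag{5}$$

The second equality follows by taking successive Schur complements. The quantity $\gamma_L(w)$ is nondecreasing in each $w_i$.

### 3.2 Switching Estimation by the Zeros of the Variance

For fixed $x$, the variance is a positive definite quadratic form in $(1,v,\dots,v^L)$. Thus $\sigma_m^2(x,\cdot)$ is a positive polynomial of degree $2L$, and its zeros form $L$ conjugate pairs.

> **Algorithm 1** (parameters $L$ and $\Delta$). Start with $m=0$. For each sample $(x,y)$:
>
> 1. Name the real parts of the zeros of $\sigma_m^2(x,\cdot)$.
> 2. If the sample is a miss, store $z_{m+1}=(x,y)$ with $w_{m+1}=1/\sigma_m^2(x,y)$ and increase $m$.

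Each update halves the variance at the missed point. One step takes $O(Lm^2+L^2m+d(m+1))$ arithmetic operations and the zeros of one polynomial of degree $2L$. For $L=1$, the candidate is the output of least variance, which has a closed form.

### 3.3 Control Law

Choose $S$ so that all points within distance one of $\mathcal X$ have entries in $[-S/2,S/2]$. Let $\Phi_\psi$ be the time-$h$ flow of profile $\psi$ on $\mathbb R^{12}$. Let $c_\Phi$ be a Lipschitz constant of these flows on $[-S,S]^{12}$. The proof of Lemma 3 gives one that depends only on Assumptions 1 and 2. Set

$$\varepsilon_0=(2+c_\Phi)\varepsilon,\qquad \Delta=196\,\varepsilon_0 .$$

**Assumption 4.** An integer $A$ with $2\le A\le M$ is known such that, for each $g\in\mathcal X$ and each $\psi$, at most $A$ indices $\phi$ satisfy $\|\Phi_\phi(g)-\Phi_\psi(g)\|\le\Delta$.

The choice $A=M$ is always valid for $M\ge2$. The choice $A=2$ allows profiles to cross in pairs. Put

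$$a=1+2\ln(A+1),\qquad r=\lceil16a\rceil .$$

We run twelve copies of Algorithm 1 with $L=1$, one for each entry of the pose. Each copy also has a short memory of $r$ slots $(b_i,u_i,u_i')\in\{0,1\}\times\mathbb R^{12}\times\mathbb R^{12}$. An empty slot is zero, and all slots start empty. The input of a copy at frame $k$ is $\tilde g_k$ together with its memory, so $d=12+25r$. Inputs, outputs and the tolerance are divided by $S$ inside Algorithm 1.

> **Algorithm 2.** At each frame $k$:
>
> 1. Declare an *event* if $k\ge D$, no event occurred at frames $k-D+1,\dots,k-1$, and $|[\tilde g_k-\mu_k]_j|>\Delta$ for some $j$. Each such copy $j$ then stores its input from frame $k-D$ and the output $[\tilde g_k]_j$ as in Algorithm 1. It also writes $(1,\tilde g_{k-D},\tilde g_k)$ into a free slot, and empties its memory if all slots are now full. The GP data are kept.
> 2. Collect the twelve current predictions in $\mu_{k+D}\in\mathbb R^{12}$.
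> 3. Let $\bar g_{k+D}$ be a point of $SE(3)$ nearest to $\mu_{k+D}$. Replace it by $\tilde g_k$ if it is farther than $\bar vh+9\Delta$ from $\tilde g_k$.
> 4. Command $g_{wc}(t_{k+D})=\bar g_{k+D}\,g_d^{-1}$.

The camera rests until $t_{D-1}$. Afterwards it joins consecutive commanded poses with constant body velocities. Hence

$$\|e_k\|=\|g_k-\bar g_k\|\qquad(k\ge D).\tag{6}$$

## 4. Learning Analysis

The first lemma shows that, at a miss, a function that vanishes near the sample accounts for little of the variance.

**Lemma 1.** Let $\pi$ be a polynomial of degree $2L$ that is positive on $\mathbb R$, with all zeros at distance at least $\Delta$ from $y\in\mathbb R$. Let $f$ be a complex polynomial of degree at most $L$ with $|f|^2\le\pi$ on $\mathbb R$. If $f(v_0)=0$ and $|v_0-y|<\Delta/L$, then

$$|f(y)|^2\le\bigl(\mathrm eL|v_0-y|/\Delta\bigr)^2\,\pi(y).$$

*Proof:* Factor $\pi=\pi_+\pi_-$ so that $|\pi_\pm|^2=\pi$ on $\mathbb R$, where $\pi_+$ has its $L$ zeros in the lower half-plane and $\pi_-$ has the conjugate zeros. The function $f/\pi_+$ is holomorphic on the closed upper half-plane, including infinity. By the maximum principle, $|f|\le|\pi_+|$ there. Likewise $|f|\le|\pi_-|$ on the lower half-plane.

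Comparing linear factors on the disc $|v-y|\le\Delta/L$ gives

$$|\pi_\pm(v)|\le(1+1/L)^L\sqrt{\pi(y)}\le\mathrm e\sqrt{\pi(y)}.$$

Since $f$ vanishes at $v_0$, Jensen's inequality bounds $|f(y)|$ by $L|v_0-y|/\Delta$ times the maximum of $|f|$ on this disc. ∎

The second lemma shows that shrinking all weights by a large factor loses only a small part of the information gain, up to an additive term. Its proof adapts the monomial-order arguments used for transfinite diameters (Zaharjuta, 1975) and Hilbert functions (Nie and Wang, 2015).

**Lemma 2.** For all points $z_i\in[-\frac12,\frac12]^d\times[-1,1]$, all positive weights $w$, and all $0\le L'\le L$, $\Lambda\ge0$ and $\delta\in(0,1)$,

$$\Bigl(1-\frac\delta2\Bigr)\frac{L'+1}{L+1}\,\gamma_L(w)\le\gamma_{L'}(4^{-\Lambda}w)+(L'+1)\Bigl(\frac6\delta\Bigr)^d(\Lambda+d)^{d+1}.$$

*Proof:* Order the monomials $v^jx^\alpha$ by $j$, then by $|\alpha|$, then lexicographically. Multiplication by a monomial preserves this order. For $t>0$ define

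$$\ell_t(j,\alpha)=\log\inf_f\Bigl\{\|f\|^2+t\sum_iw_i|f(z_i)|^2\Bigr\}\ge0,$$

where $f$ ranges over $v^jx^\alpha$ plus finite combinations of earlier monomials.

For a monomial $\nu$, put $\varphi_\nu=(\sqrt{tw_i}\,\nu(z_i))_i$ and $G_\nu=I+\sum_{\nu'<\nu}\varphi_{\nu'}\varphi_{\nu'}^\intercal$. The series converges because the entries of the inputs are at most $\frac12$ in modulus. The infimum above is a ridge regression problem, with value

$$1+\varphi_\nu^\intercal G_\nu^{-1}\varphi_\nu=\det(G_\nu+\varphi_\nu\varphi_\nu^\intercal)/\det G_\nu .$$

The monomials of $\mathcal H_L$ come first in the order, and their terms $\varphi_\nu\varphi_\nu^\intercal$ sum to $tW^{1/2}\mathbf KW^{1/2}$. Telescoping for each $j$ in turn gives

$$\gamma_L(tw)=\sum_{j=0}^L\sum_\alpha\ell_t(j,\alpha).\tag{7}$$

Multiplying $f$ by $v$ preserves its norm and does not increase any $|f(z_i)|$. Hence $\ell_1(j+1,\alpha)\le\ell_1(j,\alpha)$, and (7) yields

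$$\gamma_{L'}(w)\ge\frac{L'+1}{L+1}\gamma_L(w).\tag{8}$$

Multiplying $f$ by $x^\beta$ preserves its norm and multiplies each $|f(z_i)|^2$ by at most $4^{-|\beta|}$. With $t=4^{-\Lambda}$, it follows that

$$\ell_1(j,\alpha+\beta)\le\ell_{4^{-|\beta|}}(j,\alpha)\le\ell_t(j,\alpha)+2(\Lambda-|\beta|)_+ .\tag{9}$$

Let $\theta=1-\delta/(2d)$. For $\xi\in[0,\infty)^d$, apply (9) with $\alpha=\lfloor\theta\xi\rfloor$ and $\alpha+\beta=\lfloor\xi\rfloor$, rounding each entry down. Then $\beta\ge0$ and $|\beta|\ge(1-\theta)|\xi|-d$. Integration over $\xi$ gives

$$\sum_\alpha\ell_1(j,\alpha)\le\theta^{-d}\sum_\alpha\ell_t(j,\alpha)+\frac{2(\Lambda+d)^{d+1}}{(d+1)!\,(1-\theta)^d}.$$

Since $d^d\le\mathrm e^dd!$, the last term is at most $(6/\delta)^d(\Lambda+d)^{d+1}$. Now sum over $j\le L'$, multiply by $\theta^d\in[1-\delta/2,1]$, and use (8). ∎

These lemmas give the main learning result.

**Theorem 1.** Let $1\le M\le L$ and $\varepsilon,\delta\in(0,1)$. Run Algorithm 1 with $\Delta\ge7L\varepsilon/\sqrt\delta$ on any finite stream, and let $m$ be its number of misses. Let $R_1,\dots,R_M$ be any functions of size $B$. Let $m_o$ be the number of misses that are *outliers*, meaning that $|y-R_\psi(x)|>\varepsilon$ for every $\psi$. Then

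$$\Bigl(1-\frac M{L+1}-\delta\Bigr)\,m\le m_o+L\Bigl(\frac6\delta\Bigr)^d\Bigl(M\log\frac{3B}\varepsilon+d\Bigr)^{d+1}.\tag{10}$$

*Proof:* Let $z_i=(x_i,y_i)$ and $w_i$ be the stored points and weights. By construction, $w_i\sigma_{i-1}^2(z_i)=1$. So (5) gives $\gamma_L(w)=m$.

Write $R_\psi=p_\psi/q_\psi$ and $\Lambda=M\log(3B/\varepsilon)$. With the imaginary unit $\mathrm i$, define

$$P(x,v)=\prod_{\psi=1}^M\frac{q_\psi(x)(v+\mathrm i\varepsilon)-p_\psi(x)}{3B}.$$

Then $|P|\le1$ on $\mathbb D^{d+1}$. At a stored point each numerator has imaginary part at least $\varepsilon$, so $|P(z_i)|\ge2^{-\Lambda}$.

Consider an auxiliary GP with kernel $\mathrm k_{L-M}$, the same points, and weights $\tilde w_i=w_i|P(z_i)|^2$. By (4), its variance satisfies

$$\tilde w_i\tilde\sigma_{i-1}^2(z_i)=\sup_{0\ne u\in\mathcal H_{L-M}}\frac{w_i|(Pu)(z_i)|^2}{\|u\|^2+\sum_{j<i}w_j|(Pu)(z_j)|^2}.\tag{11}$$

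Normalize the denominator to one and put $f=Pu$. Then $f\in\mathcal H_L$ and $\|f\|\le\|u\|$. Thus (4) gives $|f(x_i,v)|^2\le\sigma_{i-1}^2(x_i,v)$ for all real $v$. In particular, (11) is at most one.

Suppose that $z_i$ is not an outlier. Then, for some $\psi$, the polynomial $f(x_i,\cdot)$ vanishes at $R_\psi(x_i)-\mathrm i\varepsilon$, which is within $\sqrt2\,\varepsilon$ of $y_i$. Since $z_i$ was a miss, all zeros of $\sigma_{i-1}^2(x_i,\cdot)$ are farther than $\Delta$ from $y_i$. Lemma 1 therefore bounds (11) by $2(\mathrm eL\varepsilon/\Delta)^2\le2\mathrm e^2\delta/49$.

Because $2\mathrm e^2/(49\ln2)<\frac12$, summing in (5) gives

$$\gamma_{L-M}(4^{-\Lambda}w)\le\gamma_{L-M}(\tilde w)\le m_o+\delta m/2 .$$

Insert this into Lemma 2 with $L'=L-M$. Together with $\gamma_L(w)=m$, this proves (10). ∎

The algorithm does not use $B$ or the $R_\psi$, so these may be chosen after the run. Taking $\delta=1/(2M+2)$ gives the following.

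**Corollary 1.** With $L=M$ and $\Delta=14M^{3/2}\varepsilon$,

$$m\le2(M+1)\,m_o+C_d\,M^{2d+3}\log^{d+1}(3B/\varepsilon),$$

where $C_d$ depends only on $d$.

Without outliers, the dataset thus has a size bound that holds for all time, even if the profile changes at every sample. Samples with noise larger than $\varepsilon$ can be counted as outliers.

**Remark 1.** The six velocity components can be matched with each other. Apply Corollary 1 to the $J=5\binom{M+1}2+1$ projections $\frac16\sum_{i=0}^5(j/J)^i[y]_{i+1}$, $j=1,\dots,J$. Take $M+1$ vectors that are missed in no projection. In each projection, two of them lie within $2\Delta$ of each other, so one pair does so in six projections. By Lagrange interpolation, that pair is at distance $O(J^5\Delta)$. Hence all vectors missed in no projection lie in $M$ balls of radius $O(M^{10}\Delta)$.

## 5. Stability Analysis

One camera needs one prediction. We construct a reference predictor that knows the profiles and infers the mode from the short memory. It is a single quotient in the sense of Definition 1, so Theorem 1 with $L=1$ lets Algorithm 2 compete with it.

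Assumptions 1–4 hold throughout this section, with $\Delta\le1$. The constants $C$ depend only on $\mathcal X$, $B_V$ and the kernel in Assumption 2.

### 5.1 A Reference Predictor

**Lemma 3.** There are real polynomial maps $F_\psi$, bounded by $\varepsilon^{-C}$ on $S\mathbb D^{12}$, such that for every $\psi$ and all measurements satisfying Assumption 3,

$$\Bigl|\,\|\tilde g_{k+D}-F_\psi(\tilde g_k)\|-\|g_{k+D}-\Phi_\psi(g_k)\|\,\Bigr|\le\varepsilon_0 .\tag{12}$$

*Proof:* By (2), the field $g\mapsto g\hat V_\psi(g)$ grows at most linearly on $\mathbb R^{12}$. Solutions starting in $[-S,S]^{12}$ therefore stay in a fixed ball up to time one. On a fixed complex neighborhood of that ball, the field is holomorphic with uniformly bounded derivative. Grönwall's inequality then extends $\Phi_\psi$ holomorphically to a fixed complex neighborhood of the cube, with a uniform bound and a uniform Lipschitz constant $c_\Phi$.

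The tensor Chebyshev coefficients of $\Phi_\psi$ on the cube thus decay geometrically. Truncation at degree $C\log(1/\varepsilon)$ gives $F_\psi$ with $\|F_\psi-\Phi_\psi\|\le\varepsilon$ on the cube. The Chebyshev polynomial of degree $j$ is at most $3^j$ in modulus on $\mathbb D$, which gives the bound $\varepsilon^{-C}$. The triangle inequality gives (12). ∎

Put $\varepsilon_1=7\varepsilon_0$, $\eta=1/49$ and $\lambda=\lceil\log M\rceil$. For an input $x$ consisting of a measurement $u$ and slots $(b_i,u_i,u_i')$, define

$$T_\psi(x)=\prod_{i=1}^r\Bigl[1+\bigl(b_i\|u_i'-F_\psi(u_i)\|/\varepsilon_1\bigr)^{2\lambda}\Bigr].\tag{13}$$

This is a polynomial in $x$, and it is at least one at real points. Given positive numbers $E_1,\dots,E_M$, we say that $\psi$ *leads* at $x$ if

$$E_\phi T_\phi(x)\ge(1+\eta)E_\psi T_\psi(x)\qquad\text{for all }\phi\ne\psi .$$

**Lemma 4.** For all positive $E_1,\dots,E_M$, there is a map $R$ such that $\|R(x)-F_\psi(u)\|\le\varepsilon_1$ at every input where $\psi$ leads. After the rescaling by $S$, its components have a size $B$ with $\log B\le CMr\log^3(M/\varepsilon)$.

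*Proof:* Let $R(x)$ be the average of the $F_\psi(u)$ with weights proportional to $(E_\psi T_\psi(x))^{-\kappa}$. If $\psi$ leads, then

$$\|R(x)-F_\psi(u)\|\le2M\varepsilon^{-C}(1+\eta)^{-\kappa}.$$

This is at most $\varepsilon_1$ for some integer $\kappa\le C\log(M/\varepsilon)$.

With $c_\psi=E_\psi^{-\kappa}/\sum_\phi E_\phi^{-\kappa}$, we have $R=p/q$, where

$$q=\sum_\psi c_\psi\prod_{\phi\ne\psi}T_\phi^\kappa,\qquad p=\sum_\psi c_\psi F_\psi\prod_{\phi\ne\psi}T_\phi^\kappa .$$

Since the $c_\psi$ sum to one, $q\ge1$ at real points. On $S\mathbb D^d$, Lemma 3 gives $|T_\phi|\le\varepsilon^{-Cr\lambda}$. Hence $p$ and $q$ are bounded there by $\varepsilon^{-CMr\lambda\kappa}$. ∎

### 5.2 Bound for Unknown Profiles and Unknown Switching

**Theorem 2.** Suppose that Assumptions 1–4 hold and that $\|e_0\|+2\bar vh+10\Delta\le\rho$. Under Algorithm 2, the following hold for every switching signal and every admissible noise.

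(a) The target is in view at every frame, and $\|e_k\|\le2\bar vh+10\Delta$ for $k\ge D$.

(b) For every $t\ge0$,

$$\tau\cdot\#\{k:\ t_k\le t,\ \|e_k\|>8\Delta\}\le h\Bigl[96\,r\,N(t)+\bigl(CMr\log^3(M/\varepsilon)\bigr)^{25r+13}\Bigr].\tag{14}$$

Here $r=O(\log A)$, and $\Delta/\varepsilon$ does not depend on $M$ or $A$.

*Proof:* For $k<D$, the camera rests, so $\|e_k\|\le\|e_0\|+\bar vh\le\rho$. If $\|e_k\|\le\rho$, then step 3 and (6) give

$$\|e_{k+D}\|\le\|g_{k+D}-\tilde g_k\|+\|\tilde g_k-\bar g_{k+D}\|\le2\bar vh+10\Delta\le\rho .$$

Induction proves (a). We prove (b) in three steps.

*Step 1: from frames to events.* Suppose that every entry of $\tilde g_k-\mu_k$ is at most $\Delta$ in modulus. Then $\|\mu_k-g_k\|\le\sqrt{12}\,\Delta+\varepsilon\le4\Delta$. The nearest pose to $\mu_k$ is within $8\Delta$ of $g_k$, and hence within $\bar vh+9\Delta$ of $\tilde g_{k-D}$. It is therefore not replaced, and $\|e_k\|\le8\Delta$.

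So every frame $k\ge D$ counted in (14) is an event or follows one by fewer than $D$ frames. If $n$ events occur up to time $t$, the left side of (14) is at most $h(n+1)$.

*Step 2: comparison with the reference predictor.* Fix one copy, and let $m$ be its number of updates up to time $t$. Its data and its memory do not change between a prediction and the event that this prediction triggers. Its updates therefore form a run of Algorithm 1 in which every sample is a miss.

Call an update at frame $k$ *explained* if some $\psi$ leads at its input and $\|\tilde g_k-F_\psi(\tilde g_{k-D})\|\le\varepsilon_1$. At an explained update, the map $R$ of Lemma 4 has error at most $2\varepsilon_1=\Delta/14$. Let $m_u$ be the number of unexplained updates. Theorem 1, with one function, $L=1$, $\delta=\frac14$ and noise level $2\varepsilon_1/S$, gives

$$m\le4(m_u+P_0),\qquad P_0=\bigl(CMr\log^3(M/\varepsilon)\bigr)^{25r+13}.\tag{15}$$

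This holds for every choice of $E_1,\dots,E_M$.

*Step 3: choice of the $E_\psi$.* We use weighted majority (Littlestone and Warmuth, 1994) in the form of a perturbed leader (Kalai and Vempala, 2005). Keep the run fixed and draw the $E_\psi$ independently from the unit exponential distribution.

Divide the updates into consecutive blocks of $r$, the last possibly shorter. The input of an update then contains exactly the earlier transitions of its block. Events are at least $D$ frames apart, so the open time intervals spanned by the transitions of different blocks are disjoint. Hence at most $N(t)$ blocks contain a switch. These contribute at most $rN(t)$ to $m_u$.

Consider a block of $j$ updates without a switch. Let $T_{\psi,i}$ be the product (13) over its first $i-1$ transitions, and let $Z_i=\sum_\psi1/T_{\psi,i}$. Let $\beta_i$ be the fraction of $Z_i$ carried by the profiles whose residual at transition $i$ exceeds $\varepsilon_1$.

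The variables $E_\psi T_{\psi,i}$ are independent and exponential, with rates $\omega_\psi=1/T_{\psi,i}$. Thus $\psi$ leads with probability

$$\frac{\omega_\psi}{\omega_\psi+(1+\eta)(Z_i-\omega_\psi)}\ge\frac{\omega_\psi}{(1+\eta)Z_i}.$$

At most one profile leads, so update $i$ is unexplained with probability at most $\beta_i+\eta$.

The sums $Z_i$ satisfy three bounds.

- A residual above $\varepsilon_1$ at least doubles $T_{\psi,i}$. Hence $Z_{i+1}\le(1-\beta_i/2)Z_i$.
- By (12) and Assumption 4, all but at most $A$ profiles have residual above $\Delta-\varepsilon_0\ge2\varepsilon_1$ at the first transition. Their factors in (13) are at least $M$. Hence $Z_2\le A+1$.
- By (12), the residual of the active profile is always at most $\varepsilon_0=\varepsilon_1/7$. Hence $Z_{j+1}\ge(1+\eta)^{-j}$.

Together they give $\sum_{i=2}^j\beta_i\le2\ln(A+1)+2\eta j$. Since $\beta_1\le1$, the block has at most $a+3\eta j$ unexplained updates in expectation. Summing over blocks, some choice of the $E_\psi$ satisfies

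$$m_u\le rN(t)+(m/r+1)a+3\eta m .$$

Insert this into (15). As $4a/r\le\frac14$ and $12\eta<\frac14$, we obtain $m\le8(rN(t)+a+P_0)$. Each event updates at least one of the twelve copies, so $n\le96(rN(t)+a+P_0)$. Step 1 now gives (14) after $C$ is enlarged. ∎

**Remark 2.** The cost per switch in (14) does not depend on the accuracy $\varepsilon$. For bounded $A$, it does not depend on $M$ either, and the learning term is then polynomial in $M$. For $A=M$, that term is quasi-polynomial. In both cases the work per frame is quadratic in the number of events so far. The exponents in (14) are large, so the bound describes scaling and is not a practical estimate.

## 6. Lower Bounds

We first show that neither the list length in Corollary 1 nor the constant $1-M/(L+1)$ in (10) can be improved.

**Theorem 3.** Let $\Delta<1/L$. For every deterministic learner with lists of length $L$, there is a stream on which every sample is a miss. For each $m$ and each $M\le L+1$, some $M$ constant functions of size one fit all but at most $(1-\frac M{L+1})m$ of its first $m$ samples exactly.

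*Proof:* Keep $x$ fixed and consider the $L+1$ values $-1+2j/L$, $j=0,\dots,L$. Each candidate is within $\Delta$ of at most one of them. Hence one value is always missed, and we take it as the next output. The $M$ most frequent values account for at least a fraction $M/(L+1)$ of the samples. ∎

For $M=L+1$, this shows that fewer than $M$ candidates can fail forever on exact data. We next show that the cost per switch in (14) has the right order.

**Theorem 4.** Fix $\mathcal X$, the kernel and $B_V>0$ in Assumptions 1 and 2. Fix also $\tau$, $D$, $A\ge2$ and $K\ge1$. There is a period $T$ such that, for all sufficiently small $\varepsilon$, some family of $A$ profiles satisfying Assumption 2 has the following property.

Consider any deterministic control law with latency $h$, even one that knows the profiles and receives the exact pose at every frame. Then there is a motion in $\mathcal X$ that switches only at multiples of $T$, such that $\|e_k\|>K\varepsilon$ on at least $\frac12D\lfloor\log A\rfloor$ frames of every period.

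*Proof:* Place the origin in $\Omega$ and keep the position of the target there. The RKHS contains every polynomial multiplied by $\exp(-\|g\|^2/2l_f^2)$ (Steinwart et al., 2006). This factor is constant on $\{0\}\times SO(3)$. Every polynomial in the rotation matrix $U$ is therefore the restriction of an RKHS function.

Let $J=\lfloor\log A\rfloor$, $T=n_0h$ and $\omega=2\pi/T$, where $n_0>J$ is an integer. For each $\psi\in\{\pm1\}^J$, choose a trigonometric polynomial $\chi_\psi$ by interpolation at the frames of one period. We require $\chi_\psi(\omega t_k)=\psi_j$ for $(j-1)D<k\le jD$, $j=1,\dots,J$, and the value zero at all other frames.

Let $\mathbf n_x$ and $\mathbf n_z$ be the coordinate unit vectors. Give profile $\psi$ zero translational velocity and the angular velocity

$$\omega\,U^\intercal\mathbf n_z+K\varepsilon\,\omega\,\chi_\psi'(\vartheta)\,\mathbf n_x ,$$

where $\cos\vartheta$ and $\sin\vartheta$ are replaced by $U_{11}$ and $U_{21}$. This is a polynomial in $U$. Taking first $n_0$ large and then $\varepsilon$ small ensures Assumption 2. Profiles are repeated if $2^J<A$.

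Write $U_x$ and $U_z$ for rotations about the coordinate axes. Starting from the identity, the motion under profile $\psi$ is

$$U(t)=U_z(\omega t)\,U_x\bigl(K\varepsilon\chi_\psi(\omega t)\bigr).$$

It returns to the identity at time $T$, where a new $\psi$ can be chosen.

Within a period, the camera poses at frames $(j-1)D<k\le jD$ are determined by the frames up to $(j-1)D$. Those frames do not depend on $\psi_j,\dots,\psi_J$. At each of these $D$ frames, the two signs of $\psi_j$ give target poses at distance $2\sqrt2\sin(K\varepsilon)>2K\varepsilon$. One sign therefore gives $\|e_k\|>K\varepsilon$ on at least $D/2$ of them. Choose the signs in this way for $j=1,\dots,J$, and repeat in every period. ∎

## 7. Conclusion

For analytic motion profiles and bounded noise, mode labels are not needed for prediction or pursuit. In fixed dimension, the zeros of one GP variance predict the output with a number of misses that is polynomial in $M$ and $\log(1/\varepsilon)$, under arbitrary switching. For small latency, noise and initial error, the same model gives a pursuit law with noise-level error and an order-optimal loss per switch.

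The method predicts values and does not identify the individual profiles. The operation counts assume exact arithmetic, and no simulation has been carried out. It remains open whether an efficient law can keep the optimal loss per switch with a learning term polynomial in $M$ when $A$ is unbounded.
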